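\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}

\newcommand{\smin}{\underline{\sigma}}
\newcommand{\smax}{\overline{\sigma}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{A Short Convergence Proof for Overlapping Schwarz Decomposition of Constrained Quadratic Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Shin, Anitescu, and Zavala for the overlapping Schwarz algorithm on constrained quadratic programs (QPs). The theorem bounds the error ratio of successive iterates by a factor that is exponentially small in the overlap. Its original proof tracks the optimal value of a parametric QP and expands inverses of Karush--Kuhn--Tucker (KKT) matrices in series. Neither step is needed here. The main observation is that two truncations of the solution of a KKT system, taken two layers apart, have orthogonal images under the KKT matrix. This bounds the ratio of their norms by the required decay factor in one line. Changes of the active set are handled by covering a segment with finitely many intervals. The argument also proves the accompanying theorem on exponential decay of sensitivity, and it improves the constant in both results.
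\end{abstract}

\section{Introduction}

Many QPs in control and network operation carry a graph: each variable and constraint belongs to a node and interacts only with the neighbors of that node. \emph{Overlapping Schwarz} decomposition, which comes from the numerical solution of partial differential equations (see \cite{FS}), uses this structure by repeatedly solving smaller problems on overlapping parts of the graph. The unconstrained case was analyzed in \cite{SZA}. Shin, Anitescu, and Zavala \cite{SAZ} then allowed equality and inequality constraints. Their main theorem \cite[Theorem~2]{SAZ} gives an explicit contraction factor that decreases exponentially with the overlap. Related schemes have since been used in implicit differentiation \cite{FBP} and pose graph optimization \cite{STH}.

The theorem rests on \emph{exponential decay of sensitivity}, whose proof in \cite{SAZ} has two parts. The first splits a path of solutions into affine pieces, using lower envelopes of quadratic functions and a cited continuity theorem for the optimal value. The second expands each inverse KKT matrix in a Neumann series, determines the sparsity of its terms by induction, and sums the tail. The later treatment of nonlinear programs in \cite{NLP} keeps the series and replaces the first part by the differentiability theory of generalized equations. Decay for a fixed linear system can also be derived from best polynomial approximation \cite{DMS} or from the convergence theory of Krylov methods \cite{BRSWP}. These two tools give a better decay rate, but they do not address changes of the active set.

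This note keeps the route of \cite{SAZ} from sensitivity to convergence and replaces both parts of the sensitivity proof. The affine pieces are read directly from the KKT conditions, with no reference to objective values (Lemma~\ref{lem:mean}). Decay follows because two vectors have disjoint supports (Lemma~\ref{lem:decay}), so no series, matrix powers, or approximating polynomials occur. Beyond linear algebra, we use only the textbook first- and second-order optimality conditions. We obtain Theorems~1 and~2 of \cite{SAZ} with the same decay factor and exponent, and with the prefactor $\smax/\smin^2$ lowered to $1/\smin$, where $\smin$ and $\smax$ bound the singular values of the KKT matrices.

The ingredients have precedents. Lemma~\ref{lem:mean} is a one-parameter form of the polyhedral description of critical regions in parametric QP \cite{BMDP}. Demko \cite{Demko} and de Boor \cite{deBoor} obtained decay for band matrices by comparing truncations of a solution. Buchholz and D\"orner \cite{BD} apply a layer-by-layer energy estimate to Schwarz methods for coercive finite element problems. The estimate \eqref{eqn:step} below is an instance of Wielandt's inequality \cite{BH,LS}, proved here from a norm bound that \cite{SAZ} also uses. Our contribution is to apply this inequality to two nested truncations, which yields exactly the decay factor of \cite{SAZ}. We have not seen this combination elsewhere.

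After fixing the notation and the problem below, we recall the algorithm in Section~\ref{sec:alg}. Section~\ref{sec:main} contains the two theorems and their complete proofs.

\emph{Notation}. We write $\Vert\cdot\Vert$ for the Euclidean norm and the induced matrix norm. Square brackets select scalar coordinates, as in $y[p]$, $y[B]$, and $M[B,B]$. Subscripts refer to nodes: $y_U:=\{y_i\}_{i\in U}$ and $M_U:=\{M_{i,j}\}_{i,j\in U}$. The operator $T_X$ extracts the blocks of a vector at the nodes of $X$, and $\Vert y\Vert_{U,\infty}:=\max_{i\in U}\Vert y_i\Vert$. The distance between nodes or node sets in the subgraph induced by $U$ is $\Delta_U(\cdot,\cdot)$; it is $\infty$ if no path exists. The set $N_V(U)$ consists of the nodes of $V\setminus U$ that have a neighbor in $U$. For $\rho\in[0,1)$, we set $\rho^0:=1$ and $\rho^\infty:=0$.

\emph{Setting}. Let $\mathcal{G}(\mathcal{V},\mathcal{E})$ be a graph, possibly infinite. Node $i$ has a variable $x_i$, equality and inequality constraints with multiplier $\lambda_i$, and data $d_i=(f_i,g_i)$, where $g_i=(g^E_i,g^I_i)$. Each finite $U\subseteq\mathcal{V}$ defines the QP
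\begin{align*}
P_U(d_U):\quad \min_{x_U}\;&\tfrac12 x_U^\top Q_Ux_U-f_U^\top x_U\\
\text{s.t.}\;&A^E_Ux_U=g^E_U,\quad A^I_Ux_U\ge g^I_U.
\end{align*}
Let $A_{i,j}$ be $A^E_{i,j}$ stacked on $A^I_{i,j}$. The blocks $Q_{i,j}=Q_{j,i}^\top$ and $A_{i,j}$ vanish unless $i$ and $j$ are equal or adjacent. Put
\[
z_i:=(x_i,\lambda_i),\qquad
H_{i,j}:=\begin{bmatrix}Q_{i,j}&A_{j,i}^\top\\ A_{i,j}&0\end{bmatrix},
\]
and let $J$ be the set of coordinates that hold inequality multipliers. If $Q_U\succeq0$, then $z$ is a primal-dual solution of $P_U(d)$ if and only if $z$ and its \emph{residual} $w:=H_Uz-d$ satisfy the KKT conditions
\begin{equation}\label{eqn:kkt}
\begin{aligned}
&w[p]=0, && p\notin J,\\
&w[p]\ge0,\quad z[p]\le0,\quad w[p]z[p]=0, && p\in J.
\end{aligned}
\end{equation}
The sign $z[p]\le0$ is the one that matches $H_U$ and constraints written with $\ge$. The opposite sign is printed in \cite{SAZ}; the convention has no effect on the estimates.

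\section{Overlapping Schwarz Algorithm}\label{sec:alg}

The problem to be solved is $P_V(d_V)$, for a fixed finite $V\subseteq\mathcal{V}$ and fixed data $d_V$. Let $V_1,\dots,V_K$ partition $V$, and choose sets $W_k$ with $V_k\subseteq W_k\subseteq V$. The size of the overlap is
\[
\omega:=\min_{1\le k\le K}\Delta_V\big(V_k,N_V(W_k)\big)-1.
\]
For $U\subseteq V$, put $H_{-U}:=\{H_{i,j}\}_{i\in U,\,j\in N_V(U)}$ and $z_{-U}:=z_{N_V(U)}$.

\begin{algorithm}
\caption{Overlapping Schwarz algorithm of \cite{SAZ}}\label{alg:main}
\begin{algorithmic}[1]
\State Choose any $z^{(0)}_V$.
\For{$\ell=0,1,\dots$, and all $k=1,\dots,K$ in parallel}
\State $z^{(\ell+1)}_{V_k}:=T_{V_k}\,z^*_{W_k}\big(d_{W_k}-H_{-W_k}z^{(\ell)}_{-W_k}\big)$
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:main}, $z^*_U(d)$ is the primal-dual solution of $P_U(d)$, which is unique under the assumptions below. Thus each step freezes the iterate outside $W_k$, solves the QP on $W_k$, and retains the result on $V_k$.

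\section{Main Results}\label{sec:main}

We first write an increment of $z^*_U$ as an average of solutions of linear systems. We then prove decay for each linear system, and finally apply the result on each $W_k$.

\subsection{Preliminaries}

Fix a finite $U\subseteq\mathcal{V}$ and a convex set $\mathbb{D}_U$ of data vectors.

\begin{assumption}\label{ass:sol}
We have $Q_U\succeq0$. For every $d\in\mathbb{D}_U$, the problem $P_U(d)$ has a primal-dual solution that satisfies the second-order sufficient condition (SOSC) and the linear independence constraint qualification (LICQ).
\end{assumption}

Let $C$ consist of the rows of $A_U$ for the constraints active at this solution, equalities included. LICQ says that these rows are independent. SOSC says that $h^\top Q_Uh>0$ for every nonzero $h$ in the critical cone, and this cone contains $\ker C$. A KKT point satisfying SOSC is a strict local minimizer \cite[Theorem~12.6]{NW}. By convexity it is the only minimizer, and LICQ determines its multiplier. Hence \eqref{eqn:kkt} has exactly one solution $z^*_U(d)$.

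\begin{definition}[\cite{SAZ}]\label{def:basis}
A set $B$ of coordinates is a basis if $H_U[B,B]$ is nonsingular. For any vector $d$, the basic solution $z^B_U(d)$ is the vector $z$ that vanishes off $B$ and satisfies $H_U[B,B]z[B]=d[B]$. The basis is optimal for $d\in\mathbb{D}_U$ if $z^B_U(d)=z^*_U(d)$. The set of bases that are optimal for some $d\in\mathbb{D}_U$ is $\mathbb{B}_U$.
\end{definition}

The set $\mathbb{B}_U$ is finite, and each map $z^B_U$ is linear.

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{ass:sol}, for all $d,d'\in\mathbb{D}_U$, the increment $z^*_U(d')-z^*_U(d)$ is a convex combination of the vectors $z^B_U(d'-d)$, $B\in\mathbb{B}_U$.
\end{lemma}

\begin{proof}
Every data vector in $\mathbb{D}_U$ has an optimal basis. Indeed, let $B$ be the set of coordinates where the residual of its solution vanishes. Up to reordering,
$H_U[B,B]=\left[\begin{smallmatrix}Q_U&C^\top\\ C&0\end{smallmatrix}\right]$.
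A kernel vector $(h,\mu)$ has $Ch=0$ and $h^\top Q_Uh=-\mu^\top Ch=0$, so $h=0$ by SOSC and then $\mu=0$ by LICQ. Thus $B$ is a basis. It is optimal because, by \eqref{eqn:kkt}, the solution vanishes off $B$.

Put $d^s:=d+s(d'-d)$. For $B\in\mathbb{B}_U$, let $S_B$ be the set of $s\in[0,1]$ for which $B$ is optimal for $d^s$, that is, for which $z^B_U(d^s)$ satisfies \eqref{eqn:kkt}. A basic solution has $w[p]=0$ on $B$ and $z[p]=0$ off $B$, so the products in \eqref{eqn:kkt} vanish automatically. The remaining conditions are affine equations and weak inequalities in $s$. Hence the nonempty sets $S_B$ are closed intervals, possibly points, and by the first paragraph they cover $[0,1]$.

List all their endpoints as $0=s_0<\dots<s_N=1$. Each $[s_{n-1},s_n]$ lies in some $S_{B_n}$, namely any one that contains its midpoint. Adding the increments over these intervals gives
\[
z^*_U(d')-z^*_U(d)=\sum_{n=1}^N(s_n-s_{n-1})\,z^{B_n}_U(d'-d).\qedhere
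\]
\end{proof}

The proof of \cite[Lemma~1]{SAZ} takes $B$ to be the support of the solution, which need not be a basis. For $\min\{\frac12x^2-x: x=0\}$, the solution is $(x,\lambda)=(0,1)$ and the corresponding submatrix is zero. Taking the zeros of the residual avoids this difficulty.

\subsection{Exponential Decay of Sensitivity}

Let $0<\smin\le\smax<\infty$ be any numbers such that
\begin{equation}\label{eqn:sv}
\smin^2I\preceq H_U[B,B]^\top H_U[B,B]\preceq\smax^2I,\quad B\in\mathbb{B}_U.
\end{equation}
In other words, $[\smin,\smax]$ contains the singular values of all optimal basis matrices. Define
\[
\rho:=\frac{\smax^2-\smin^2}{\smax^2+\smin^2}\in[0,1).
\]

\begin{theorem}[Exponential Decay of Sensitivity]\label{thm:eds}
Suppose that Assumption~\ref{ass:sol} and \eqref{eqn:sv} hold. Let $d,d'\in\mathbb{D}_U$, and put $b:=d'-d$ and $y:=z^*_U(d')-z^*_U(d)$.
\begin{itemize}
\item[(a)] Let $X\subseteq U$ and $\delta\in\{0,1,\dots,\infty\}$. If $b_j=0$ whenever $\Delta_U(X,j)<\delta$, then
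\[
\Vert y_X\Vert\le\smin^{-1}\rho^{\lfloor\delta/2\rfloor}\Vert b\Vert.
\]
\item[(b)] For every $i\in U$,
\[
\Vert y_i\Vert\le\smin^{-1}\sum_{j\in U}\rho^{\lfloor\Delta_U(i,j)/2\rfloor}\Vert b_j\Vert.
\]
\end{itemize}
\end{theorem}

Part (b), with the tightest $\smin$ and $\smax$, implies the bound of \cite[Theorem~1]{SAZ}, because for every integer $n$
\begin{equation}\label{eqn:compare}
\lfloor n/2\rfloor=\lceil(n-1)/2\rceil
\quad\text{and}\quad
\smin^{-1}\le\Gamma:=\smax/\smin^2.
\end{equation}
The next lemma is the case of a single basis, and it is the core of the proof.

\begin{lemma}\label{lem:decay}
Suppose that \eqref{eqn:sv} holds. Let $B\in\mathbb{B}_U$, $X\subseteq U$, and $\delta\in\{0,1,\dots,\infty\}$. If $b$ is any vector with $b_j=0$ whenever $\Delta_U(X,j)<\delta$, then
\[
\Vert T_Xz^B_U(b)\Vert\le\smin^{-1}\rho^{\lfloor\delta/2\rfloor}\Vert b\Vert.
\]
\end{lemma}

\begin{proof}
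We may assume $\delta<\infty$, since the other case follows by taking a limit. Put $M:=H_U[B,B]$ and $e:=z^B_U(b)[B]$, so that $Me=b[B]$. The \emph{level} of a coordinate is the distance $\Delta_U(X,j)$ of its node $j$. A nonzero entry of $M$ joins coordinates of equal or consecutive levels. Let $e^{\le t}$ be $e$ with all entries of level greater than $t$ set to zero.

For $0\le t\le\delta-2$, consider $u:=e^{\le t}$ and $v:=e^{\le t+2}$. At levels greater than $t+1$, the vector $Mu$ vanishes. At levels up to $t+1$, the vector $Mv$ agrees with $Me=b[B]$, which vanishes there because $t+1<\delta$. Therefore $(Mu)^\top Mv=0$.

With $c:=2/(\smax^2+\smin^2)$, condition \eqref{eqn:sv} reads $\Vert I-cM^\top M\Vert\le\rho$. Consequently,
\begin{equation}\label{eqn:step}
\Vert u\Vert^2=u^\top v=u^\top(I-cM^\top M)v\le\rho\Vert u\Vert\,\Vert v\Vert,
\end{equation}
and so $\Vert e^{\le t}\Vert\le\rho\Vert e^{\le t+2}\Vert$. Starting from $t=0$, we can apply this $\lfloor\delta/2\rfloor$ times, which gives
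\[
\Vert T_Xz^B_U(b)\Vert=\Vert e^{\le0}\Vert\le\rho^{\lfloor\delta/2\rfloor}\Vert e\Vert.
\]
Finally, $\smin\Vert e\Vert\le\Vert Me\Vert\le\Vert b\Vert$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eds}]
By Lemma~\ref{lem:mean} and convexity of the norm, it is enough to prove both bounds with $z^B_U(b)$ in place of $y$, for each $B\in\mathbb{B}_U$. Part (a) is then Lemma~\ref{lem:decay}. For (b), write $b$ as a sum of vectors supported on single nodes $j$. Use the linearity of $z^B_U$, and apply Lemma~\ref{lem:decay} to each term with $X=\{i\}$ and $\delta=\Delta_U(i,j)$.
\end{proof}

\subsection{Convergence Analysis}

We return to Algorithm~\ref{alg:main}. For $U\subseteq V$, let $\mathbb{D}_U$ be the affine set of all vectors $d_U-H_{-U}z_{-U}$, with $z_{-U}$ arbitrary. In particular, $\mathbb{D}_V=\{d_V\}$.

\begin{assumption}\label{ass:sub}
Assumption~\ref{ass:sol} holds for $U=V,W_1,\dots,W_K$.
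\end{assumption}

\begin{assumption}\label{ass:unif}
The numbers $0<\smin\le\smax<\infty$ satisfy \eqref{eqn:sv} for $U=W_1,\dots,W_K$.
\end{assumption}

The hypotheses of \cite[Theorem~2]{SAZ} imply these. There, Assumption~\ref{ass:sol} is imposed for every $U\subseteq V$, and $\smin$ and $\smax$ are the infimum and supremum of the singular values of optimal basis matrices over all node sets $U$. The further condition $\omega\ge1$ of \cite{SAZ} is not needed. Define
\[
z^\dag_V:=z^*_V(d_V),\qquad
R_V:=\max_{U\subseteq V}\sum_{i\in U}\sum_{j\in N_V(U)}\Vert H_{i,j}\Vert.
\]

\begin{theorem}[Convergence of Overlapping Schwarz]\label{thm:conv}
Under Assumptions~\ref{ass:sub} and~\ref{ass:unif}, for every starting point and every $\ell\ge0$, the iterates of Algorithm~\ref{alg:main} satisfy
\[
\Vert z^{(\ell)}_V-z^\dag_V\Vert_{V,\infty}\le\alpha^\ell\,\Vert z^{(0)}_V-z^\dag_V\Vert_{V,\infty},
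\]
where
\begin{equation}\label{eqn:alpha}
\alpha:=R_V\,\smin^{-1}\rho^{\lfloor\omega/2\rfloor}\le R_V\,\Gamma\rho^{\lceil(\omega-1)/2\rceil}.
\end{equation}
\end{theorem}

\begin{proof}
Put $\epsilon^{(\ell)}:=z^{(\ell)}_V-z^\dag_V$. Fix $k$ and write $W:=W_k$. On $W$, the residual of $z^\dag_V$ in the full problem equals
\[
H_Wz^\dag_W-\big(d_W-H_{-W}z^\dag_{-W}\big).
\]
The conditions \eqref{eqn:kkt} hold coordinate by coordinate, so uniqueness gives $z^\dag_W=z^*_W(d_W-H_{-W}z^\dag_{-W})$. Thus $z^\dag_{V_k}$ and $z^{(\ell+1)}_{V_k}$ are restrictions of the solutions for two data vectors in $\mathbb{D}_W$ that differ by $H_{-W}\epsilon^{(\ell)}_{-W}$.

This difference is supported on the nodes $j\in W$ that have a neighbor in $N_V(W)$. Each such node satisfies
\[
\Delta_W(V_k,j)\ge\Delta_V(V_k,j)\ge\Delta_V(V_k,N_V(W))-1\ge\omega.
\]
Theorem~\ref{thm:eds}(a), with $U=W$, $X=V_k$, and $\delta=\omega$, now yields
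\begin{equation}\label{eqn:local}
\Vert\epsilon^{(\ell+1)}_{V_k}\Vert\le\smin^{-1}\rho^{\lfloor\omega/2\rfloor}\Vert H_{-W}\epsilon^{(\ell)}_{-W}\Vert.
\end{equation}
By the triangle inequality, the last norm is at most $R_V\Vert\epsilon^{(\ell)}\Vert_{V,\infty}$. Every node lies in some $V_k$, so $\Vert\epsilon^{(\ell+1)}\Vert_{V,\infty}\le\alpha\Vert\epsilon^{(\ell)}\Vert_{V,\infty}$, and the error bound follows by induction. The inequality in \eqref{eqn:alpha} follows from \eqref{eqn:compare}.
\end{proof}

The right-hand side of \eqref{eqn:alpha} is the factor $\alpha_V(\omega)$ of \cite{SAZ}, so Theorem~\ref{thm:conv} contains \cite[Theorem~2]{SAZ}.

As noted in \cite{SAZ}, the constant $R_V$ can grow quickly with $V$, for example on scenario trees. Estimate \eqref{eqn:local} also gives a bound without $R_V$. Suppose that each node belongs to at most $\nu$ of the sets $N_V(W_k)$; one can always take $\nu=K$. Squaring \eqref{eqn:local}, using $\Vert H_{-W_k}\Vert\le\Vert H_V\Vert$, and summing over $k$ gives
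\[
\Vert\epsilon^{(\ell+1)}\Vert\le\sqrt{\nu}\,\Vert H_V\Vert\,\smin^{-1}\rho^{\lfloor\omega/2\rfloor}\Vert\epsilon^{(\ell)}\Vert.
\]

\section{Conclusions}

The convergence theorem for overlapping Schwarz decomposition of constrained QPs follows from two elementary facts. Along a segment of data, each basis is optimal on a closed interval. For a fixed basis, nested truncations of the solution have orthogonal images away from the perturbation. The second fact also explains the form of the rate: $\rho$ is the constant in Wielandt's inequality, and one factor of $\rho$ is gained for every two layers of overlap.

\end{document}
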